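\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip,fullpage}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\bf\Large Short proofs of stability and periodicity criteria for a generalized non-autonomous Cohen-Grossberg model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give short proofs of the main results of Elmwafy, Oliveira, and Silva on Cohen-Grossberg systems with infinite delay. These results concern systems with amplification functions between two positive constants and with Lipschitz delay terms dominated by the non-delay terms. The criterion for the existence of a periodic solution of a periodic system, originally proved by coincidence degree theory, is reduced to one inequality and Schauder's fixed point theorem. The criterion for global exponential stability, which also requires a lower bound on the time derivative of the amplification functions, is proved in the norm of the phase space. In this form it yields the stable periodic solution of a periodic system without any fixed point theorem, and under fewer hypotheses.
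\end{abstract}

\noindent{\bf Keywords}: Cohen-Grossberg neural network, periodic solution, global exponential stability, infinite delay.

\noindent{\bf Mathematics Subject Classification 2020}: 34K13, 34K20, 34K25, 92B20.

\section{Introduction}

Signals need time to travel between neurons, so neural networks are commonly modelled by delay differential equations. Two questions recur in their study: whether the network forgets its initial state, and whether it responds periodically to periodic weights and inputs.

A much studied model goes back to Cohen and Grossberg \cite{CG}. It has the form
\begin{equation}\label{eq:CG}
x_i'(t)=a_i(x_i(t))\Big[-b_i(x_i(t))+\sum_{j=1}^n c_{ij}f_j(x_j(t))\Big],\qquad i=1,\dots,n,
\end{equation}
with amplification functions $a_i$, self-signal functions $b_i$, activation functions $f_j$, and weights $c_{ij}$. Elmwafy, Oliveira, and Silva \cite{EOS} considered a non-autonomous extension of \eqref{eq:CG}, system \eqref{eq:sys} below, in which the sum is replaced by a Lipschitz functional of the whole past. Assuming that the $a_i$ lie between positive constants and that the $b_i$ dominate these functionals, they gave criteria for global exponential stability \cite[Theorem 3.1]{EOS} and, in the periodic case, for the existence of a periodic solution \cite[Theorem 4.2]{EOS}. The two are combined in \cite[Theorem 4.3]{EOS}.

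The longest of these proofs is the one of existence. As in earlier papers such as \cite{LZ}, it rests on Mawhin's continuation theorem. It involves a Fredholm operator and its projections, an $L$-compactness check, a priori bounds for a family of equations, and the computation of a Brouwer degree by homotopy. Other methods are known for related systems. Gustafson and Schmitt \cite{GS} gave a geometric condition for a system with bounded delay to have a periodic solution in a given convex set. For Hopfield networks, where $a_i=1$ and $b_i$ is linear, Lu and Chen \cite{LC} applied a fixed point theorem to the period map, and Zheng and Chen \cite{ZC} obtained the periodic solution as a limit of translates of one solution. The period map, however, presupposes uniqueness of solutions, which can fail under the hypotheses of \cite[Theorem 4.2]{EOS} (see Remark \ref{rem:unique}).

In this paper we prove the three theorems in full, keeping their numbers. For existence, the key observation is that, if the system is written as $x'=Nx$ and the constants $R$ and $\lambda$ are large, then periodic functions satisfy
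\begin{equation}\label{eq:idea}
\|x\|\le R\quad\Longrightarrow\quad\|\lambda x+Nx\|\le\lambda R.
\end{equation}
Hence $(\lambda+\frac{d}{dt})^{-1}(\lambda+N)$ maps a ball into itself, and Schauder's theorem applies. The proof needs no degree, homotopy, a priori bound, or truncation, and no theory of the initial value problem. Adding $\lambda x$ to both sides of an equation is a classical device, familiar from monotone iteration \cite{LLV}. What we add is that the hypotheses of \cite{EOS} give \eqref{eq:idea} directly.

For stability we do not claim a new method. We use the integral of $1/a_i$ from \cite{EOS} and a first contact argument of Halanay type \cite{Ha,LC}. A different normalization of that integral shortens the proof and repairs one of its steps (Remark \ref{rem:gap}). The resulting estimate holds in the norm of the phase space. The idea of \cite{ZC} then gives the combined theorem in a few lines, from the stability hypotheses and periodicity alone.

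Section 2 fixes the notation. Section 3 treats stability, and Section 4 periodic solutions. The proofs of the three theorems are complete at that point. Section 5 contains an application to the model of \cite{Ol}, and Section 6 shows by an example that the existence criterion implies Brouwer's fixed point theorem.

\section{Preliminaries and model description}

We use the norm $|x|=\max_i|x_i|$ on $\R^n$, and we fix $\epsilon>0$. The phase space $UC^n_\epsilon$ consists of the functions $\phi:(-\infty,0]\to\R^n$ for which $\e^{\epsilon s}\phi(s)$ is bounded and uniformly continuous. It is a Banach space with the norm
$$
\|\phi\|_\epsilon=\sup_{s\le0}\e^{\epsilon s}|\phi(s)|.
$$
It contains the space $BC$ of bounded continuous functions. The supremum norm is denoted by $\|\cdot\|$, so that $|\phi(0)|\le\|\phi\|_\epsilon\le\|\phi\|$ for $\phi\in BC$. As usual, $x_t(s)=x(t+s)$ for $s\le0$.

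The system under study is
\begin{equation}\label{eq:sys}
x_i'(t)=a_i(t,x_i(t))\big[-b_i(t,x_i(t))+f_i(t,x_t)\big],\qquad t\ge0,\ i=1,\dots,n,
\end{equation}
with continuous $a_i:[0,\infty)\times\R\to(0,\infty)$, $b_i:[0,\infty)\times\R\to\R$, and $f_i:[0,\infty)\times UC^n_\epsilon\to\R$. Since the right-hand side is continuous, for all $t_0\ge0$ and $\phi\in BC$ there is a local solution with $x_{t_0}=\phi$ \cite[Theorem 2.1]{HK}. We write $x(t,t_0,\phi)$ for any non-continuable such solution.

\begin{definition}\label{def:GES}
We call \eqref{eq:sys} globally exponentially stable if, for some $\delta>0$ and $C\ge1$,
$$
|x(t,t_0,\phi)-x(t,t_0,\psi)|\le C\e^{-\delta(t-t_0)}\|\phi-\psi\|\qquad\text{for all }t\ge t_0\ge0,\ \phi,\psi\in BC.
$$
\end{definition}

\section{Global exponential stability}

The stability hypotheses of \cite{EOS} are the following, for each $i=1,\dots,n$.
\begin{description}
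\item[(H1)] There are constants such that $0<\un a_i<a_i(t,u)<\ov a_i$ for all $t\ge0$, $u\in\R$.
\item[(H2)] For some continuous $D_i:[0,\infty)\to\R$,
$$\frac{\partial a_i}{\partial t}(t,u)\ge D_i(t)a_i^2(t,u),\qquad t>0,\ u\in\R.$$
\item[(H3)] For some $\beta_i:[0,\infty)\to(0,\infty)$,
$$\frac{b_i(t,u)-b_i(t,v)}{u-v}\ge\beta_i(t),\qquad t\ge0,\ u\ne v.$$
\item[(H4)] For some continuous $\cL_i:[0,\infty)\to[0,\infty)$,
$$|f_i(t,\phi)-f_i(t,\psi)|\le\cL_i(t)\|\phi-\psi\|_\epsilon,\qquad t\ge0,\ \phi,\psi\in UC^n_\epsilon.$$
\item[(H5)] $\un a_i\big(\beta_i(t)+D_i(t)\big)-\ov a_i\cL_i(t)>\epsilon$ for all $t\ge0$.
\end{description}

Under these hypotheses solutions are global, for the usual reason. On a bounded interval $[t_0,t_1)$, (H1), (H3), and (H4) give, almost everywhere,
$$
|x_i|'(t)\le\ov a_i\big(|b_i(t,0)|+|f_i(t,0)|+\cL_i(t)\|x_t\|\big)\le c\,(1+\|x_t\|)
$$
with a constant $c$. Thus $\|x_t\|\le\|x_{t_0}\|+c\int_{t_0}^t(1+\|x_s\|)\,ds$. By Gronwall's inequality $x$ is bounded on $[t_0,t_1)$, hence so is $x'$, and $x$ can be continued beyond $t_1$.

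\begin{theorem}\label{th:stab}
Assume (H1)--(H5), and let $C=\max_i\ov a_i/\un a_i$. Any two solutions $x,y$ of \eqref{eq:sys} with initial data $\phi,\psi\in BC$ at $t_0\ge0$ satisfy
\begin{equation}\label{eq:est}
\|x_t-y_t\|_\epsilon\le C\e^{-\epsilon(t-t_0)}\|\phi-\psi\|_\epsilon,\qquad t\ge t_0.
\end{equation}
In particular, such solutions are determined by their initial data, and \eqref{eq:sys} is globally exponentially stable.
\end{theorem}

\begin{proof}
Fix $M>C\|\phi-\psi\|_\epsilon$ and put
$$
r(t)=M\e^{-\epsilon(t-t_0)}\quad(t\in\R),\qquad
z_i(t)=\ov a_i\int_{y_i(t)}^{x_i(t)}\frac{du}{a_i(t,u)}\quad(t\ge t_0).
$$
By (H1), $|x_i-y_i|\le|z_i|\le(\ov a_i/\un a_i)|x_i-y_i|$. Since also $|x-y|\le r$ on $(-\infty,t_0]$, we have
\begin{equation}\label{eq:hist}
|z|\le r\ \text{ on }[t_0,T]\quad\Longrightarrow\quad\|x_T-y_T\|_\epsilon\le\sup_{s\le0}\e^{\epsilon s}r(T+s)=r(T).
\end{equation}
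So it suffices to prove that $|z|<r$ on $[t_0,\infty)$, and then let $M$ decrease to $C\|\phi-\psi\|_\epsilon$.

The inequality holds at $t_0$. Suppose that it first fails at $T>t_0$. Exchanging $x$ and $y$ if necessary, we have $z_i(T)=r(T)$ for some $i$. Then
$$
d:=x_i(T)-y_i(T)\ge(\un a_i/\ov a_i)\,r(T)>0.
$$
Hypothesis (H2) says that $\partial_t(1/a_i)\le-D_i$. Hence, for $t<T$ close to $T$,
$$
r(t)>z_i(t)\ge g(t):=\ov a_i\int_{y_i(t)}^{x_i(t)}\frac{du}{a_i(T,u)}+\ov a_i\big(x_i(t)-y_i(t)\big)\int_t^TD_i(s)\,ds.
$$
As $g(T)=r(T)$, it follows that $g'(T)\ge r'(T)=-\epsilon r(T)$. On the other hand, (H5) implies $\beta_i+D_i>0$, so \eqref{eq:sys}, \eqref{eq:hist}, and (H3)--(H5) give
\begin{align*}
g'(T)&=\ov a_i\big[b_i(T,y_i(T))-b_i(T,x_i(T))+f_i(T,x_T)-f_i(T,y_T)-D_i(T)d\big]\\
&\le-\ov a_i\big(\beta_i(T)+D_i(T)\big)d+\ov a_i\cL_i(T)r(T)\\
&\le\big[-\un a_i\big(\beta_i(T)+D_i(T)\big)+\ov a_i\cL_i(T)\big]r(T)<-\epsilon r(T),
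\end{align*}
a contradiction.
\end{proof}

\begin{remark}\label{rem:gap}
In the proof of \cite[Theorem 3.1]{EOS} the integral has no factor $\ov a_i$. The quantity $|x(T+s)-y(T+s)|$, a maximum over all coordinates, is then estimated with the constant $\ov a_i$ of a single index. The $j$th coordinate requires $\ov a_j$, so that step is not justified when these constants differ. With $\ov a_j$ built into $z_j$, no constant appears in \eqref{eq:hist}. The function $g$ serves only to avoid differentiating under the integral sign, since (H2) does not assume that $\partial a_i/\partial t$ is continuous.
\end{remark}

\section{Existence of periodic solution}

We use Schauder's theorem in its simplest form.

\begin{theorem}[Schauder \cite{Sc}]\label{th:Sch}
A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.
\end{theorem}

The existence hypotheses of \cite{EOS} are the following, for some $\omega>0$ and each $i=1,\dots,n$.
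\begin{description}
\item[(H1*)] Condition (H1) holds.
\item[(H2*)] The functions $a_i(t,u)$, $b_i(t,u)$, and $f_i(t,\phi)$ are $\omega$-periodic in $t$, for all $u\in\R$ and $\phi\in BC$.
\item[(H3*)] For some continuous $\omega$-periodic functions $\beta_i,\beta_i^*>0$,
$$\beta_i(t)\le\frac{b_i(t,u)-b_i(t,v)}{u-v}\le\beta_i^*(t),\qquad t\in[0,\omega],\ u\ne v.$$
\item[(H4*)] For some continuous $\omega$-periodic function $\cL_i\ge0$,
$$|f_i(t,\phi)-f_i(t,\psi)|\le\cL_i(t)\|\phi-\psi\|,\qquad t\in[0,\omega],\ \phi,\psi\in BC.$$
\item[(H5*)] $\beta_i(t)>\cL_i(t)$ for all $t\in[0,\omega]$.
\end{description}

Let $X$ be the Banach space of continuous $\omega$-periodic functions $\R\to\R^n$ with the supremum norm. For $x\in X$, the right-hand side of \eqref{eq:sys} is continuous and, by (H2*), $\omega$-periodic in $t\ge0$. It therefore defines an element $Nx\in X$. An $\omega$-periodic solution is a function $x\in X$ with $x'=Nx$.

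\begin{theorem}\label{th:exist}
Under (H1*)--(H5*), system \eqref{eq:sys} has an $\omega$-periodic solution.
\end{theorem}

\begin{proof}
By continuity and (H5*), there are $R,\lambda>0$ such that
$$
|f_i(t,0)-b_i(t,0)|\le\big(\beta_i(t)-\cL_i(t)\big)R\qquad\text{and}\qquad\ov a_i\beta_i^*(t)\le\lambda
$$
for all $i$ and $t\in[0,\omega]$. Let $S$ be the set of $2\lambda R$-Lipschitz functions $x\in X$ with $\|x\|\le R$. It is nonempty and convex, and it is compact by the Arzel\`a-Ascoli theorem.

Take $x\in S$, $t\in[0,\omega]$, and an index $i$, and write $u=x_i(t)$, $a=a_i(t,u)$. By (H3*), $b_i(t,u)=b_i(t,0)+qu$ for some $q\in[\beta_i(t),\beta_i^*(t)]$. We have $aq\le\lambda$ by the choice of $\lambda$, and $|f_i(t,x_t)-b_i(t,0)|\le\beta_i(t)R\le qR$ by (H4*) and the choice of $R$. Therefore
\begin{equation}\label{eq:key}
\begin{split}
|\lambda x_i(t)+(Nx)_i(t)|&=\big|(\lambda-aq)u+a\big(f_i(t,x_t)-b_i(t,0)\big)\big|\\
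&\le(\lambda-aq)R+aqR=\lambda R.
\end{split}
\end{equation}

Define $\Gamma:S\to X$ by
$$
(\Gamma x)(t)=\int_{-\infty}^t\e^{-\lambda(t-s)}(\lambda x+Nx)(s)\,ds,\qquad\text{so that}\qquad(\Gamma x)'=\lambda x+Nx-\lambda\Gamma x.
$$
By \eqref{eq:key}, $\|\Gamma x\|\le R$ and $\|(\Gamma x)'\|\le2\lambda R$, so $\Gamma(S)\subseteq S$. The map $(t,x)\mapsto(Nx)(t)$ is continuous on the compact set $[0,\omega]\times S$, hence uniformly continuous. Thus $N$ and $\Gamma$ are continuous on $S$. Theorem \ref{th:Sch} gives $x\in S$ with $\Gamma x=x$, and then $x'=Nx$.
\end{proof}

Theorems \ref{th:stab} and \ref{th:exist} together give \cite[Theorem 4.3]{EOS}. That result also follows from estimate \eqref{eq:est} alone, and with fewer hypotheses.

\begin{theorem}\label{th:both}
Assume (H1)--(H5) and (H2*). Then \eqref{eq:sys} has exactly one $\omega$-periodic solution $p$, and it is globally exponentially stable: with $C=\max_i\ov a_i/\un a_i$,
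$$
|x(t,t_0,\phi)-p(t)|\le C\e^{-\epsilon(t-t_0)}\|\phi-p_{t_0}\|,\qquad t\ge t_0\ge0,\ \phi\in BC.
$$
\end{theorem}

\begin{proof}
Let $x=x(\cdot,0,0)$. By (H2*), each translate $x(\cdot+k\omega)$, $k\in\mathbb N$, is a solution with initial datum $x_{k\omega}\in BC$. Applying \eqref{eq:est} to $x(\cdot+\omega)$ and $x$, we get
$$
\|x_{(k+1)\omega}-x_{k\omega}\|_\epsilon\le C\e^{-\epsilon k\omega}\|x_\omega\|_\epsilon.
$$
So $x_{k\omega}$ converges in $UC^n_\epsilon$ to some $\psi$. The function $\psi(s)=\lim_kx(k\omega+s)$ is $\omega$-periodic, hence it belongs to $BC$. Let $p=x(\cdot,0,\psi)$. By \eqref{eq:est} again,
$$
\|p_\omega-x_{(k+1)\omega}\|_\epsilon\le C\|\psi-x_{k\omega}\|_\epsilon\to0.
$$
Thus $p_\omega=\psi=p_0$, and $p(\cdot+\omega)=p$ by uniqueness. The stated estimate follows from \eqref{eq:est}, and it excludes a second periodic solution.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.3]{EOS} imply those of Theorem \ref{th:both}, because (H2*) and (H3*) give (H3). We have not needed (H5*), the upper bounds $\beta_i^*$, or the periodicity of $\beta_i$ and $\cL_i$.
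\end{remark}

\begin{remark}\label{rem:unique}
Under (H1*)--(H5*) alone the period map need not be defined. Consider $x'=a(t,x)(1-x)$, where $a$ is continuous, periodic in $t$, satisfies (H1), and equals $(1+\sqrt{|u-t|})/(1-u)$ for $(t,u)$ near $(0,0)$. For small $t\ge0$, both $x=t$ and $x=t+t^2/4$ are solutions with $x(0)=0$.
\end{remark}

\section{Applications to Cohen-Grossberg neural network models}

The low-order and high-order criteria in \cite[Section 5]{EOS} depend on Theorems \ref{th:stab} and \ref{th:exist} only through their statements, so we do not repeat them. We record one consequence for the model of Oliveira \cite{Ol}, which is \eqref{eq:sys} with
\begin{equation}\label{eq:Ol}
f_i(t,\phi)=\sum_{k=1}^K\sum_{j=1}^nf_{ijk}(t,\phi_j).
\end{equation}
Here each $f_{ijk}:[0,\infty)\times UC^1_\epsilon\to\R$ is continuous, and Lipschitz in its second variable with a constant $\mathcal F_{ijk}(t)$ that is continuous in $t$.

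\begin{corollary}\label{cor:w}
Let $f_i$ be as in \eqref{eq:Ol}. Assume (H1)--(H3) and that, for some $w_1,\dots,w_n>0$,
$$
\un a_i\big(\beta_i(t)+D_i(t)\big)-\ov a_i\sum_{k=1}^K\sum_{j=1}^n\frac{w_j}{w_i}\mathcal F_{ijk}(t)>\epsilon,\qquad t\ge0,\ i=1,\dots,n.
$$
Then \eqref{eq:sys} is globally exponentially stable. If (H2*) also holds, it has exactly one $\omega$-periodic solution.
\end{corollary}

\begin{proof}
The functions $x_i/w_i$ satisfy a system of the form \eqref{eq:sys} with data $a_i(t,w_iu)$, $w_i^{-1}b_i(t,w_iu)$, and $w_i^{-1}\sum_{k,j}f_{ijk}(t,w_j\phi_j)$. For this system (H1)--(H3) hold with the same $\un a_i,\ov a_i,D_i,\beta_i$, and (H4)--(H5) hold with $\cL_i=\sum_{k,j}(w_j/w_i)\mathcal F_{ijk}$. Apply Theorems \ref{th:stab} and \ref{th:both}.
\end{proof}

\begin{remark}
The choice $w_i=1$ gives \cite[Corollary 3.3]{EOS}. The choice $w_i=\ov a_i$ gives the criterion of \cite{Ol}, as stated in \cite[Remark 3.4]{EOS}. Thus the two criteria differ only by a rescaling of the coordinates, and Corollary \ref{cor:w} contains both cases of \cite[Theorem 4.6]{EOS}.
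\end{remark}

\section{Example}

One may ask whether Theorem \ref{th:exist}, like Theorem \ref{th:both}, has a proof free of topological tools. The following example shows that Theorem \ref{th:exist} quickly implies Brouwer's fixed point theorem, so any proof of the former also proves the latter.

Let $h:[-1,1]^n\to[-1,1]^n$ have Lipschitz constant $\ell$. Put $\rho(u)=\max\{-1,\min\{u,1\}\}$, and let $\rho$ act on vectors coordinatewise. For $\delta>0$, the system
\begin{equation}\label{eq:ex}
x_i'=\delta\big(2+\rho(x_i)\sin t\big)\big[-(\ell+1)x_i+h_i(\rho(x))+4\ell\sin t\big],\qquad i=1,\dots,n,
\end{equation}
satisfies (H1*)--(H5*) with $\omega=2\pi$, $\beta_i=\beta_i^*=\ell+1$, and $\cL_i=\ell$. So it has a $2\pi$-periodic solution $x^\delta$. The square bracket vanishes at the extrema of $x_i^\delta$, which gives $\|x^\delta\|\le4$ and then $\|(x^\delta)'\|=O(\delta)$. Hence, along a sequence $\delta\to0$, the functions $x^\delta$ converge uniformly to a constant vector $c$. Integrating \eqref{eq:ex} over a period, dividing by $\delta$, and passing to the limit, we obtain
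$$
(\ell+1)c=h(\rho(c))+\ell\rho(c).
$$
Therefore $|c|\le1$, so $\rho(c)=c$ and $h(c)=c$. Every continuous self-map of the cube is a uniform limit of Lipschitz self-maps, so by compactness it too has a fixed point.

\begin{thebibliography}{99}

\bibitem{CG} M. A. Cohen and S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, \emph{IEEE Trans. Systems Man Cybernet.} 13 (1983), 815--826.

\bibitem{EOS} A. Elmwafy, J. J. Oliveira, and C. M. Silva, Generalized non-autonomous Cohen-Grossberg neural network model, arXiv:2309.10824 (2023). All numbering and comments refer to this preprint.

\bibitem{GS} G. B. Gustafson and K. Schmitt, A note on periodic solutions for delay-differential systems, \emph{Proc. Amer. Math. Soc.} 42 (1974), 161--166.

\bibitem{Ha} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, New York, 1966.

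\bibitem{HK} J. K. Hale and J. Kato, Phase space for retarded equations with infinite delay, \emph{Funkcial. Ekvac.} 21 (1978), 11--41.

\bibitem{LLV} G. S. Ladde, V. Lakshmikantham, and A. S. Vatsala, \emph{Monotone Iterative Techniques for Nonlinear Differential Equations}, Pitman, Boston, 1985.

\bibitem{LZ} Y. Li and L. Zhu, Existence and attractivity of periodic solutions to Cohen-Grossberg neural network with distributed delays, \emph{Electron. J. Differential Equations} 2005, No. 12, 1--6.

\bibitem{LC} W. Lu and T. Chen, On periodic dynamical systems, \emph{Chinese Ann. Math. Ser. B} 25 (2004), 455--462; arXiv:math/0610926.

\bibitem{Ol} J. J. Oliveira, Global exponential stability of nonautonomous neural network models with unbounded delays, \emph{Neural Networks} 96 (2017), 71--79.

\bibitem{Sc} J. Schauder, Der Fixpunktsatz in Funktionalr\"aumen, \emph{Studia Math.} 2 (1930), 171--180.

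\bibitem{ZC} Y. Zheng and T. Chen, Global exponential stability of delayed periodic dynamical systems, \emph{Phys. Lett. A} 322 (2004), 344--355; arXiv:0707.2414.

\end{thebibliography}

\end{document}
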